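# Validation of stochastic programs in an arbitrary norm: the square root gap between stochastic approximation and sample averaging

Claude

*Autonomous unpublished manuscript*

**Abstract** The optimal value of a convex stochastic program can be bounded along a run of mirror descent stochastic approximation (SA), or by solving a sample average approximation (SAA). For Lipschitz integrands and $N$ scenarios, both approaches have error guarantees of order $N^{-1/2}$, with constants depending on the feasible set and the norm. We determine, up to logarithmic factors, how far apart these constants can be in dimension $n$. Every set and norm admit a distance generating function, not necessarily tractable, whose SA constant is at most $O(n^{1/4})$ times the SAA constant. Conversely, we construct a norm on whose unit ball SAA estimates the optimal value to any small fixed accuracy from $O(\ln n)$ scenarios, while every first-order method, randomized or not, needs $\Omega(\sqrt{n/\ln n})$ oracle calls. In terms of guaranteed sample size, the worst-case price of replacing SAA by SA is therefore $\sqrt n$, up to logarithmic factors.

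**Keywords** Stochastic approximation · Sample average approximation · Optimality bounds · Oracle complexity · Rademacher type · Martingale type

**Mathematics Subject Classification** 90C15 · 90C25 · 62L20 · 46B07

## 1 Introduction

We study the convex stochastic program

$$\mathrm{Opt}=\min_{x\in X}\{f(x):=\mathbb E[F(x,\xi)]\},\tag{1.1}$$

where $X\subset\mathbb R^n$ is a convex compact set with more than one point and every $F(\cdot,\xi)$ is convex. To validate a proposed solution one has to estimate Opt, and there are two standard ways to do this from $N$ scenarios.

The Sample Average Approximation (SAA) method uses the optimal value of the sampled problem [12,16]. Finite-sample bounds for this value were obtained by Guigues, Juditsky and Nemirovski [8]. The Mirror Descent Stochastic Approximation (SA) method [14,15] takes only one value and one subgradient from each scenario. Lan, Nemirovski and Shapiro [11] showed that this information also yields lower and upper bounds. On their test problems, these bounds were much cheaper than the SAA bounds and of similar quality.

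This raises the question of whether SA can always match SAA once its distance generating function is well chosen. The guarantees in [8] and [11] cannot decide it, because both are expressed through such a function.

The question has a geometric side. The best distance generating function is governed by martingale type [17,20], whereas the bias of SAA is governed by sums of independent vectors, that is, by Rademacher type. The two notions agree in the familiar geometries, which underlies the optimality results for mirror descent in [5,21]. Martingale-like complexity measures also give upper bounds for deterministic first-order optimization [2]. The nonreflexive spaces of James [9] and of Pisier and Xu [18] show that the two notions differ in general. As far as we know, however, the gaps obtained from those examples grow only like a power of $\ln n$, while John's theorem leaves room for a factor $n$ in sample size.

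We show that the correct factor is $\sqrt n$, up to logarithms. Let $\tau$ be the constant governing the SAA bias and let $\Delta\le2\tau$ be the diameter of $X$. The results are as follows.

- In every geometry, SA can be given a constant of order $(\Delta\tau\sqrt n)^{1/2}$ (Theorem 1).
- There are unit balls with $\tau=O(\sqrt{\ln n})$ on which no distance generating function improves this by more than a logarithmic factor. The same holds for larger $\tau$, almost up to the maximal order $\sqrt n$ (Theorem 2).
- On these balls, at a small fixed accuracy, the obstruction applies to every randomized method that uses a first-order oracle (Theorem 2).

Section 2 defines the two constants, and Sect. 3 states the results. Section 4 describes the hard problems. All proofs are in the Appendix.

Throughout, $\|\cdot\|$ is a norm on $\mathbb R^n$, $\|\cdot\|_*$ is its conjugate, and $|\cdot|$ is the Euclidean norm. We call $(X,\|\cdot\|)$ a *setup* and write
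$$\sigma_X(g):=\max_{x\in X}g^Tx,\qquad \Delta:=\max_{x,y\in X}\|x-y\|.$$
The letters $c,C$ denote positive absolute constants, which may change from line to line.

## 2 The SA and SAA bounds

Queried at $x\in X$, a *stochastic oracle* draws a fresh scenario $\xi$. It returns $F(x,\xi)$ and a vector $\mathsf G(x,\xi)$ whose mean belongs to $\partial f(x)$. As in [11], we assume the following.

**(A1)** For all $x\in X$, $\mathrm{Var}[F(x,\xi)]\le Q^2$ and $\mathbb E\|\mathsf G(x,\xi)\|_*^2\le M_*^2$.

We call a problem *standard* if, in addition, each $F(\cdot,\xi)$ is convex on $\mathbb R^n$ and 1-Lipschitz with respect to $\|\cdot\|$, and $\mathsf G(x,\xi)\in\partial_xF(x,\xi)$. In that case we take $M_*=1$.

A *distance generating function* with modulus $\alpha>0$ is a continuous convex $\omega:X\to\mathbb R$ with the following properties. The set $X^o$ where $\omega$ is subdifferentiable is convex, $\omega$ is continuously differentiable on $X^o$, and
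$$(x-y)^T(\nabla\omega(x)-\nabla\omega(y))\ge\alpha\|x-y\|^2,\qquad x,y\in X^o.$$
Put

$$\Lambda_\omega:=\Big[\frac2\alpha\big(\max_X\omega-\min_X\omega\big)\Big]^{1/2},\qquad\Lambda:=\inf_\omega\Lambda_\omega.\tag{2.1}$$

Let $x_1,\dots,x_N$ be the Mirror Descent SA iterates generated by $\omega$. The online bounds of [11] are
$$\overline f^N=\frac1N\sum_{t=1}^NF(x_t,\xi_t),\qquad \underline f^N=\min_{x\in X}\frac1N\sum_{t=1}^N\big[F(x_t,\xi_t)+\mathsf G(x_t,\xi_t)^T(x-x_t)\big].$$

**Proposition 1** ([11, (3.2) and Theorem 1]) *Under* (A1)*, with the constant stepsize $\alpha\Lambda_\omega/(M_*\sqrt N)$,*

$$\mathbb E|\overline f^N-\mathrm{Opt}|+\mathbb E|\underline f^N-\mathrm{Opt}|\le C(Q+\Lambda_\omega M_*)N^{-1/2}.\tag{2.2}$$

The SAA bound is $\hat f^N_{\rm SAA}:=\min_{x\in X}N^{-1}\sum_{t=1}^NF(x,\xi_t)$. Define $\tau$ as the smallest number such that

$$\mathbb E\,\sigma_X\Big(\sum_i\epsilon_ig_i\Big)\le\tau\Big(\sum_i\|g_i\|_*^2\Big)^{1/2}\tag{2.3}$$

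for all finite families $(g_i)$, where the $\epsilon_i$ are independent random signs. Taking a single vector gives $\tau\ge\Delta/2$. When $X$ is the unit ball, $\tau$ is equivalent to the type 2 constant of $\|\cdot\|_*$.

**Proposition 2** *For every standard problem and every $N$,*

$$0\le\mathrm{Opt}-\mathbb E\hat f^N_{\rm SAA}\le\frac{2\tau}{\sqrt N},\qquad\mathbb E|\hat f^N_{\rm SAA}-\mathrm{Opt}|\le\frac{Q+2\tau}{\sqrt N}.\tag{2.4}$$

*In no setup can $2\tau$ in the first bound be replaced by a number smaller than $\sqrt{2/\pi}\,\tau$.*

This proposition is the linearization argument of [8] combined with symmetrization, and we prove it only for completeness. It identifies the two constants to be compared: $\Lambda$ for SA and $\tau$ for SAA. Their squares determine the guaranteed sample sizes.

## 3 Comparison of the two bounds

### 3.1 Upper estimate

**Theorem 1** *Every setup in $\mathbb R^n$ admits a distance generating function with*

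$$\Lambda_\omega^2\le C\,\Delta\,\tau\sqrt n.\tag{3.1}$$

*In particular $\Lambda\le Cn^{1/4}\tau$. Under* (A1)*, the corresponding online bounds have expected error at most*
$$C\big(Q+n^{1/4}\sqrt{\Delta\tau}\,M_*\big)N^{-1/2}.$$

The quantity $\Delta\tau\sqrt n$ is the geometric mean of $\tau^2$, the sample size factor of SAA, and $n\Delta^2$, the factor guaranteed for Euclidean SA in suitable coordinates. The function $\omega$ combines the two usual choices. An entropy term selects a cell of a coarse covering of $X$, and a quadratic term works inside the cell.

### 3.2 Lower estimate

**Theorem 2** *Let $n=qd$ exceed an absolute constant, where $q,d$ are positive integers and $d\ge10^5\ln^3n$. Put $K:=\sqrt{qn/\ln n}$. There is a norm on $\mathbb R^n$, with unit ball $X$, for which the following hold.*

(i) $\tau\le C\sqrt{q\ln n}$.

(ii) *Every distance generating function has $\Lambda_\omega^2\ge cK$.*

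(iii) *Consider any method, possibly randomized, that knows the setup, makes $N$ adaptive oracle calls and returns a number $\hat v$. There is a standard problem with $Q=2$ on which*

$$\mathbb E|\hat v-\mathrm{Opt}|\ge c\min\{1,K/N\}.\tag{3.2}$$

*If the method returns a point $\hat x\in X$, the same lower bound holds for $\mathbb E[f(\hat x)-\mathrm{Opt}]$.*

Theorem 1 gives $\Lambda^2\le CK\ln n$ for every unit ball satisfying (i). Hence (3.1) is sharp within a factor $O(\ln n)$ for each admissible $q$. At a small fixed accuracy, the resulting number of oracle calls is sharp within the same factor among all first-order methods.

Taking $q=1$ in Theorem 2 gives the answer to the question of Sect. 1.

**Corollary 1** *For all sufficiently large $n$,*

$$\frac{c\,n^{1/4}}{(\ln n)^{3/4}}\le\sup\frac{\Lambda}{\tau}\le C\,n^{1/4},\tag{3.3}$$

*where the supremum is over all setups in $\mathbb R^n$. Moreover, there is a unit ball in $\mathbb R^n$ with the following property for every $0<\varepsilon\le c$. To estimate* Opt *with expected error $\varepsilon$ on all standard problems with $Q=2$, SAA needs at most $C\varepsilon^{-2}\ln n$ scenarios, whereas every first-order method needs at least $c\,\varepsilon^{-1}\sqrt{n/\ln n}$ oracle calls.*

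*Remark 1* Part (iii) covers the offline certificate of [11] and any procedure using more cuts or adaptive stepsizes, provided all oracle calls are counted. It matches Theorem 1 when $N$ is of order $K$. For $N\gg K$, part (ii) still limits the guarantee (2.2), but we do not claim that (3.2) is the exact rate for arbitrary methods. □

*Remark 2* The comparison concerns scenarios and optimal values. SAA has access to the whole functions $F(\cdot,\xi_t)$, and the work of minimizing their average is not counted. Its minimizer may be poor even when its value is accurate [6,8]. We also make no claim that the prox-mapping of Theorem 1, or the norm of Theorem 2, is efficiently computable. □

## 4 Construction of the hard problems

The space of Theorem 2 is a product of $q$ copies of a $d$-dimensional space, which we now describe. Set

$$k:=\Big\lfloor\frac1{100}\sqrt{\frac d{\ln n}}\Big\rfloor,\qquad b:=n^4,\qquad L:=5k\ln n,\qquad\delta:=\frac1{4k}.$$

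For large $n$,

$$k\ge2\ln n,\qquad qk\ge K/200,\qquad d/k\ge2000L,\qquad d/k^2\ge10^4\ln n.\tag{4.1}$$

### 4.1 The norm

Let $V$ be the complete $b$-ary tree of depth $k$, and let $V_v$ consist of a node $v$ and its descendants. A *segment* is a nonempty set of consecutive non-root nodes on a path from the root to a leaf. The number of nodes and the number of segments are each at most $k|V|\le e^L/2$.

Attach independent vectors $u_v\sim\mathcal N(0,I_d/d)$ to the non-root nodes. For a segment $I$, put $x_I:=\sum_{v\in I}u_v$. For a node $w$, let $x_w$ be the sum of the $u_v$ along the path from the root to $w$, so that $x_{\rm root}=0$. Define

$$X_0:=\mathrm{conv}\big(\{x:|x|\le1\}\cup\{\pm x_w:w\in V\}\big).$$

This is the unit ball of a norm $\|\cdot\|_0$, whose conjugate is

$$\|g\|_{0*}=\max\Big\{|g|,\ \max_{w\in V}|g^Tx_w|\Big\}.\tag{4.2}$$

Bounded trees are the classical obstruction to uniformly convex renorming [17], and random convex hulls as extremal examples go back to Gluskin [7]. Here a tree of depth $k$ is placed in dimension about $k^2$, while the type constant stays small.

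**Lemma 1** *With probability tending to one as $n\to\infty$, the following hold.*

(E1) *$0.9\le|u_v|\le1.1$ and $|x_w|\le2\sqrt k$ for all $v,w$.*

(E2) *$|u_v^Tx_I|\le0.1$ for every segment $I$ and every $v\notin I$.*

(E3) *For any pairwise disjoint segments $I_1,\dots,I_d$, any $r\in\{1,\dots,d\}$, and any orthogonal projector $P$ of rank at most $r$,*
$$\sum_{i=1}^d|Px_{I_i}|^2\le8k(r+L).$$

**Lemma 2** *If* (E3) *holds, the constant in* (2.3) *for the setup $(X_0,\|\cdot\|_0)$ satisfies $\tau_0\le C\sqrt{\ln n}$.*

### 4.2 The objective functions

Following Nemirovski [13], we take a maximum of $k$ functions with decreasing offsets, so that the oracle reveals them one at a time. Linear pieces $-u_v^Tx$ would fluctuate by about $\sqrt{k/d}$ on $X_0$. This must be smaller than the offset $\delta$, which would restrict $k$ to about $d^{1/3}$. Bubeck et al. [1] overcame a similar restriction in Euclidean parallel optimization by a "wall" function.

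Here the subgradients must be bounded in the norm (4.2), and we use a different device. Each piece measures the distance to $u_v$ in a norm built from the tree with the vector $u_v$ removed. For a non-root node $v$, let

$$\mathcal C_v:=\Big\{g:\ |g|\le1,\quad|g^Tx_w|\le\tfrac18\ \ (w\notin V_v),\quad|g^T(x_w-x_v)|\le\tfrac18\ \ (w\in V_v)\Big\},$$

$$\varphi_v(x):=\max_{g\in\mathcal C_v}g^T(x-u_v).$$

For a leaf $\ell$, with path $v_0={\rm root},v_1,\dots,v_k=\ell$, put

$$h_\ell^j(x):=\max_{1\le t\le j}\{\varphi_{v_t}(x)-t\delta\},\qquad h_\ell:=h_\ell^k,\qquad h_\ell^+:=\max\{h_\ell,\tfrac12\}.\tag{4.3}$$

For $0\le j<k$, call $\ell$ *$(j,x)$-exceptional* if

$$|u_{v_{j+1}}^Tx|>0.1\quad\text{or}\quad\varphi_{v_t}(x)\ge\varphi_{v_{j+1}}(x)+\delta\ \text{ for some }t>j+1.$$

**Lemma 3** *Suppose that* (E1) *and* (E2) *hold.*

(a) *The functions $h_\ell,h_\ell^+$ are convex, $\frac32$-Lipschitz with respect to $\|\cdot\|_0$, and bounded by 3 in absolute value on $X_0$.*

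(b) *$\min_{X_0}h_\ell\le\frac14$ and $\min_{X_0}h_\ell^+=\frac12$.*

(c) *If $\ell$ is not $(j,x)$-exceptional, then $h_\ell=h_\ell^+=h_\ell^{j+1}>\frac12$ in a neighborhood of $x$.*

A method knows all the vectors $u_v$, and only the leaf is hidden from it. We therefore need exceptional leaves to be rare at every query point. For a node $v$ of depth $j<k$, let $\pi(v)$ be the maximum, over $|x|\le2\sqrt k$, of the fraction of leaves in $V_v$ that are $(j,x)$-exceptional.

**Lemma 4** *For large $n$, $\mathbb E\,\pi(v)\le3/n$ for every node $v$ of depth less than $k$.*

## Appendix

We use the following standard Gaussian facts [22], where $Z$ is a standard Gaussian vector.

- If $\psi$ is 1-Lipschitz, then $\mathrm{Prob}\{\psi(Z)\ge\mathbb E\psi(Z)+t\}\le e^{-t^2/2}$.
- A $d\times d$ standard Gaussian matrix has expected operator norm at most $2\sqrt d$.
- The expected maximum absolute value of $m$ centered Gaussian variables with variances at most $s^2$ is at most $s\sqrt{2\ln(2m)}$.
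- (Sudakov) If $X$ contains $m$ points at mutual Euclidean distances at least $\rho$, then $\rho\sqrt{\ln m}\le C\,\mathbb E\sigma_X(Z)$.

By the central limit theorem, (2.3) remains true with independent standard Gaussian variables $\zeta_i$ in place of the signs. Conversely, Jensen's inequality gives

$$\mathbb E\,\sigma_X\Big(\sum_i\zeta_ig_i\Big)\ge\sqrt{2/\pi}\ \mathbb E\,\sigma_X\Big(\sum_i\epsilon_ig_i\Big).\tag{A.1}$$

**Proof of Proposition 2.** Let $x_*$ be optimal. For finite convex Lipschitz integrands, $\partial f(x_*)$ consists of the expectations of measurable selections of $\partial_xF(x_*,\xi)$ [19, Chap. 7]. Thus some selection $G(\xi)$ has a mean $g$ with $g^T(x-x_*)\ge0$ on $X$.

Write $\hat F$ and $\hat G$ for the sample means of $F(x_*,\xi_t)$ and $G(\xi_t)$. Convexity gives
$$\hat F-\sigma_{X-x_*}(g-\hat G)\le\hat f^N_{\rm SAA}\le\hat F.$$
By symmetrization and (2.3), $\mathbb E\sigma_{X-x_*}(g-\hat G)\le2\tau/\sqrt N$. Also $\mathbb E\hat F=\mathrm{Opt}$ and $\mathbb E|\hat F-\mathrm{Opt}|\le Q/\sqrt N$. This proves (2.4).

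For the last assertion, take nonzero $g_i$ with $\sum_i\|g_i\|_*^2=1$. Let $F(x,\xi)=\xi^Tx$, where $\xi$ equals each of $\pm g_i/\|g_i\|_*$ with probability $\|g_i\|_*^2/2$. Then $\mathrm{Opt}=0$. By the central limit theorem and uniform integrability,
$$-\sqrt N\,\mathbb E\hat f^N_{\rm SAA}\to\mathbb E\,\sigma_X\Big(\sum_i\zeta_ig_i\Big).$$
Apply (A.1) and take the supremum over the families $(g_i)$. □

**Proof of Theorem 1.** The statement is invariant under linear changes of coordinates. We may therefore assume that the Euclidean unit ball is the ellipsoid of least volume containing the unit ball of $\|\cdot\|_*$. Then $|g|\le\|g\|_*$ for all $g$.

John's theorem [10] provides vectors $e_i$ with $|e_i|=\|e_i\|_*=1$ and weights $\beta_i>0$ such that $\sum_i\beta_ie_ie_i^T=I_n$ and $\sum_i\beta_i=n$. The vector $\sum_i\zeta_i\sqrt{\beta_i}\,e_i$ is standard Gaussian, so
$$\mathbb E\,\sigma_X(Z)\le\tau\sqrt n.$$

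Let $z_1,\dots,z_m$ be a maximal $\rho$-separated subset of $X$. Every point of $X$ is within Euclidean distance $\rho$ of some $z_i$, and Sudakov's inequality gives $\ln m\le Cn\tau^2/\rho^2$. Define
$$\Phi(y):=\Delta^2\ln\Big(\frac1m\sum_{i=1}^me^{y^Tz_i/\Delta^2}\Big)+\frac{|y|^2}2,\qquad\omega(x):=\max_y\{y^Tx-\Phi(y)\}.$$

In a direction $g$, the second derivative of the first term of $\Phi$ is $\Delta^{-2}$ times a variance of the numbers $g^Tz_i$. These numbers lie in an interval of length $\Delta\|g\|_*$. Hence
$$|g|^2\le g^T\nabla^2\Phi(y)g\le2\|g\|_*^2.$$
Thus $\omega$ is smooth on $\mathbb R^n$, with Hessian inverse to that of $\Phi$ at the corresponding point. For every $e\in\mathbb R^n$,
$$e^T\nabla^2\omega\,e=\max_g\{2g^Te-g^T\nabla^2\Phi\,g\}\ge\tfrac12\|e\|^2.$$
So $\omega$ is a distance generating function with modulus $1/2$.

Since $\Phi(0)=0$, we have $\omega\ge0$. Since $\Phi(y)\ge y^Tz_i-\Delta^2\ln m+|y|^2/2$ for each $i$, we have on $X$
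$$\omega(x)\le\Delta^2\ln m+\tfrac12\min_i|x-z_i|^2\le C\Delta^2n\tau^2/\rho^2+\rho^2/2.$$
The choice $\rho^2=\Delta\tau\sqrt n$ gives (3.1). The other assertions follow from $\Delta\le2\tau$ and Proposition 1. □

**Proof of Lemma 1.** By Gaussian concentration, each condition in (E1) fails with probability at most $2e^{-d/300}$. There are at most $e^L$ such conditions, and $L\le d/2000$.

If $v\notin I$, then $u_v$ and $x_I$ are independent. Given $u_v$ with $|u_v|\le1.1$, their inner product is centered Gaussian with variance at most $1.21k/d$. It exceeds $0.1$ in absolute value with probability at most $2e^{-d/(242k)}\le2e^{-8L}$. There are at most $e^{2L}$ pairs $(v,I)$, which proves (E2).

For fixed disjoint segments, $x_{I_i}=\sqrt{|I_i|/d}\,\gamma_i$, where the $\gamma_i$ are the columns of a $d\times d$ standard Gaussian matrix $\Gamma$. The function
$$\Gamma\mapsto\max_{\mathrm{rank}P\le r}\|P\Gamma\|_{\rm F}$$
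is 1-Lipschitz in the Frobenius norm and has mean at most $2\sqrt{rd}$. It therefore exceeds $2\sqrt{rd}+2\sqrt{dL}$ with probability at most $e^{-2dL}$. Outside this event,
$$\sum_i|Px_{I_i}|^2\le(k/d)\cdot8d(r+L).$$
There are at most $de^{dL}$ choices of $r$ and of the segments, which proves (E3). □

**Proof of Lemma 2.** Let $\sum_i\|g_i\|_{0*}^2=1$, and let $S$ be the covariance matrix of $Y:=\sum_i\zeta_ig_i$. By (4.2),
$$\mathrm{tr}\,S\le1,\qquad x_w^TSx_w\le1\quad(w\in V).$$
Since $\mathbb E|Y|\le1$, by (A.1) it suffices to show that $\mathbb E\max_w|Y^Tx_w|\le C\sqrt{\ln n}$.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $S$, and put $J:=\lfloor\log_2d\rfloor+1$. For $0\le j<J$, let $P_j$ project onto the eigenvectors with indices in $[2^j,2^{j+1})$. Monotonicity of the eigenvalues gives

$$\sum_j2^j\lambda_{2^j}\le2.\tag{A.2}$$

Call a segment $I$ *$j$-large* if
$$|P_jx_I|^2>\rho_j^2:=8(k/d)(2^j+L).$$
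By (E3), a maximal family of disjoint $j$-large segments has fewer than $d$ members. Choose such a family for each $j$. Let $W$ consist of the root and all nodes of the chosen segments. Then $|W|\le dkJ$, and by maximality every $j$-large segment meets $W$.

Let $\mathcal I$ be the set of segments disjoint from $W$. Cut the path from the root to $w$ at its last node $w'$ in $W$. Then $x_w-x_{w'}$ is either zero or $x_I$ for some $I\in\mathcal I$. Therefore

$$\mathbb E\max_w|Y^Tx_w|\le\sqrt{2\ln(2|W|)}+\sum_j\mathbb E\max_{I\in\mathcal I}|(P_jY)^Tx_I|.\tag{A.3}$$

The first term is at most $C\sqrt{\ln n}$. For $I\in\mathcal I$ we have $|P_jx_I|\le\rho_j$. Applying either Cauchy's inequality or the bound for Gaussian maxima, we find that the $j$-th summand is at most
$$\rho_j\sqrt{\lambda_{2^j}\min\{2^j,2L\}}\le\sqrt{24kL/d}\,\sqrt{2^j\lambda_{2^j}}.$$
Here we used $(2^j+L)\min\{2^j,2L\}\le3\cdot2^jL$. By (4.1), (A.2) and Cauchy's inequality, the sum in (A.3) is at most $\sqrt{2J}\le C\sqrt{\ln n}$. □

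**Proof of Lemma 3.** Let $v^-$ be the parent of $v$. For $w\in V_v$,

$$x_w=x_{v^-}+u_v+(x_w-x_v).\tag{A.4}$$

Consequently every $g\in\mathcal C_v$ has $\|g\|_{0*}\le\frac18+1.1+\frac18<\frac32$. Since $0\in\mathcal C_v$, we also have $0\le\varphi_v\le2.6$ on $X_0$. This proves (a).

By (A.4), $\varphi_{v_t}(x_\ell)\le\frac14$ for every $t$. This proves (b).

By (E1) and (E2), $-u_v/|u_v|\in\mathcal C_v$. If $\ell$ is not $(j,x)$-exceptional, it follows that
$$\varphi_{v_{j+1}}(x)-(j+1)\delta\ge0.9-\tfrac19-\tfrac14>\tfrac12.$$
Moreover, at $x$, every term of (4.3) with $t>j+1$ is strictly smaller than the term with $t=j+1$. Continuity gives (c). □

**Proof of Lemma 4.** Fix $v$ of depth $j$. Choose a point $x$ attaining $\pi(v)$ as a measurable function of the vectors $(u_w)$. This is possible because all the sets involved are semialgebraic. Both $x$ and the sets $\mathcal C_w$ depend on these vectors, so we first restore independence by removing several subtrees at once.

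Put $s:=n^2$. Independently of the vectors, choose distinct children $a_1,\dots,a_s$ of $v$ uniformly at random, and then a uniform leaf $\ell_i$ in each $V_{a_i}$. Each $\ell_i$ is uniform among the leaves of $V_v$, so

$$\mathbb E\,\pi(v)=\frac1s\,\mathbb E\,\#\{i:\ell_i\text{ is }(j,x)\text{-exceptional}\}.\tag{A.5}$$

Let $O:=V\setminus\bigcup_iV_{a_i}$, and let $\psi$ be the support function of
$$\mathcal C:=\{g:|g|\le1,\ |g^Tx_w|\le\tfrac18\ (w\in O)\}.$$
Let $\psi_i$ be the support function of
$$\{g\in\mathcal C:|g^T(x_w-x_{a_i})|\le\tfrac18\ (w\in V_{a_i})\}.$$
These functions are 1-Lipschitz in the Euclidean norm, and $\psi$ depends only on the vectors attached to $O$. For $w\in V_{a_i}$ we have $\mathcal C_w\subset\mathcal C$, whence

$$\varphi_w(x)\le\psi(x-u_w).\tag{A.6}$$

*Step 1: the other removed subtrees rarely matter.* We claim that

$$\mathrm{Prob}\{\varphi_{a_i}(x)\ne\psi_i(x-u_{a_i})\}\le1/n.\tag{A.7}$$

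The number $\varphi_{a_i}(x)$ is the maximum of a linear form over the intersection of the unit ball with finitely many slabs. As in the support constraint argument of [3], at most $d$ slabs suffice to give the same maximum.

Indeed, the part of the ball where the form exceeds $\varphi_{a_i}(x)$ is convex and misses the intersection of the slabs. By Helly's theorem, at most $d+1$ of these convex sets already have empty intersection. One of them must be that part of the ball, since all slabs contain zero.

Select such slabs as a function of the vectors and of $a_i$. Given these data, the other chosen children form a uniform $(s-1)$-subset of the remaining $b-1$ children. The probability that a selected slab is indexed by a node in one of their subtrees is at most
$$d(s-1)/(b-1)\le1/n.$$
The definition of $\psi_i$ differs from that of $\mathcal C_{a_i}$ only by omitting the slabs indexed by those subtrees. This proves (A.7).

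*Step 2: a fixed point.* Fix $z$ with $|z|\le2\sqrt k$. Call $i$ *$z$-bad* if $|u_{a_i}|>1.1$, or $|u_{a_i}^Tz|>0.09$, or
$$\psi(z-u_w)\ge\psi_i(z-u_{a_i})+\delta/2$$
for some $w\ne a_i$ on the path from $a_i$ to $\ell_i$.

Condition on all the chosen children and leaves, and on the vectors attached to $O$. The $s$ events "$i$ is $z$-bad" are then independent, since they involve disjoint subtrees. We bound the probability of each.

The first two conditions have total probability at most $e^{-d/200}+2e^{-d/(1000k)}$.

Let $g$ be the maximizer of least Euclidean norm in the definition of $\psi(z-u_{a_i})$. It is independent of the vectors $x_w-x_{a_i}$, $w\in V_{a_i}$. Each $g^T(x_w-x_{a_i})$ is conditionally centered Gaussian with variance at most $k/d$. Thus $g$ satisfies the additional constraints defining $\psi_i$, except with probability at most $2|V|e^{-d/(128k)}$. When it does, $\psi_i(z-u_{a_i})=\psi(z-u_{a_i})$.

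Finally, the variables $\psi(z-u_w)$, for $w$ on the path from $a_i$ to $\ell_i$, all have the same mean. By Gaussian concentration, they all differ from it by less than $\delta/4$, except with probability at most
$$2ke^{-d\delta^2/32}\le2kn^{-19}.$$

By (4.1), these failure probabilities add up to at most $n^{-4}$. Hence $i$ is $z$-bad with conditional probability at most $n^{-4}$.

*Step 3: all points.* The ball $\{|z|\le2\sqrt k\}$ has a $\delta/4$-net with at most $(1+64k^{3/2})^d\le n^n$ points. By Step 2, the probability that some net point has $n$ or more bad indices is at most
$$n^n(sn^{-4})^n=n^{-n}.$$

Let $z$ be a net point nearest to $x$. Suppose that $\ell_i$ is $(j,x)$-exceptional and that $\varphi_{a_i}(x)=\psi_i(x-u_{a_i})$. We check that $i$ is $z$-bad.

If $|u_{a_i}^Tx|>0.1$, one of the first two conditions holds, because $1.1\delta/4\le0.01$. Otherwise, by (A.6), some $w\ne a_i$ on the path satisfies
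$$\psi(z-u_w)\ge\varphi_w(x)-\frac\delta4\ge\varphi_{a_i}(x)+\frac{3\delta}4\ge\psi_i(z-u_{a_i})+\frac\delta2.$$

Together with (A.5) and (A.7), this gives
$$\mathbb E\,\pi(v)\le\frac1n+\frac ns+n^{-n}\le\frac3n.\qquad\square$$

**Proof of Theorem 2.** Put
$$\Pi:=\sum_{j=0}^{k-1}b^{-j}\sum_{v\text{ of depth }j}\pi(v).$$
By Lemma 4 and Markov's inequality, $\Pi\le6k/n$ with probability at least $1/2$. Fix vectors $(u_v)$ for which this inequality and (E1)–(E3) all hold. In particular,

$$q\Pi\le6k/d\le0.06.\tag{A.8}$$

For $x=(x^1,\dots,x^q)\in(\mathbb R^d)^q$, define $\|x\|:=\max_i\|x^i\|_0$. Then $X=X_0^q$ and $\|g\|_*=\sum_i\|g^i\|_{0*}$.

*Proof of* (i). By Lemma 2 and Cauchy's inequality,
$$\mathbb E\Big\|\sum_t\epsilon_tg_t\Big\|_*\le\tau_0\sum_{i=1}^q\Big(\sum_t\|g_t^i\|_{0*}^2\Big)^{1/2}\le\tau_0\sqrt q\,\Big(\sum_t\|g_t\|_*^2\Big)^{1/2}.$$

*Proof of* (ii). Let $m_v\in X_0$ be the average of $x_\ell$ over the leaves of $V_v$, and let $a$ be a child of $v$. By (E1), (E2) and (A.4), $u_a^Tx_w$ lies in $[0.61,1.41]$ for $w\in V_a$ and in $[-0.1,0.1]$ otherwise. Hence
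$$\|u_a\|_{0*}\le1.41,\qquad u_a^Tm_a\ge0.61,\qquad u_a^Tm_v\le0.1+1.41/b\le0.11.$$
It follows that $\|m_a-m_v\|_0\ge1/3$.

Along a uniformly random path, the points $m_{v_t}$ form a martingale. Running such a path in each of the $q$ blocks in turn gives a martingale in $X$ with $qk$ steps, each of norm at least $1/3$.

For a finitely supported random point $y\in X$, strong convexity gives
$$\mathbb E\,\omega(y)\ge\omega(\mathbb Ey)+\frac\alpha2\mathbb E\|y-\mathbb Ey\|^2.$$
This holds in the interior of $X$, and extends to $X$ by continuity. Each step therefore raises the mean of $\omega$ by at least $\alpha/18$. So $\Lambda_\omega^2\ge qk/9\ge cK$.

*Proof of* (iii). Let $p:=\min\{1,qk/(8N)\}$. Let $\xi$ take each of the values $1,\dots,q$ with probability $p/q$, and the value 0 otherwise. For leaves $\ell_1,\dots,\ell_q$, define two problems by
$$F(x,0)=F^+(x,0)=0,\qquad F(x,i)=\tfrac23h_{\ell_i}(x^i),\qquad F^+(x,i)=\tfrac23h^+_{\ell_i}(x^i).$$
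Their oracles return the value of the sampled function and its subgradient of least Euclidean norm. An answer thus depends only on that function near the query point. By Lemma 3(a,b), both problems are standard with $Q=2$, and

$$\mathrm{Opt}\le p/6,\qquad\mathrm{Opt}^+=p/3.\tag{A.9}$$

Choose the leaves independently and uniformly. Run the method on both problems with the same internal randomness and the same scenarios $\xi_1,\dots,\xi_N$.

The number of occurrences of a given $i\ge1$ is binomial with mean at most $k/8$. It reaches $k$ with probability at most $(e/8)^k\le n^{-2}$. Hence, with probability at least $1-1/n$, every $i\ge1$ occurs at most $k-1$ times. Condition on such a sequence of scenarios and on the internal randomness.

Consider an auxiliary run in which the $(j+1)$-st occurrence of $i$ is answered using $\frac23h_{\ell_i}^{j+1}$. If the method outputs a point, regard it as one further query in every block.

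In this run, the $(j+1)$-st query in block $i$ depends on $\ell_i$ only through its ancestor $v$ of depth $j$. Given $v$ and the other leaves, $\ell_i$ is uniform among the leaves of $V_v$. By (E1), the query satisfies $|x^i|\le2\sqrt k$. So $\ell_i$ is $(j,x^i)$-exceptional with conditional probability at most $\pi(v)$.

Each pair $(i,j)$ arises at most once. By (A.8), the probability that any exception occurs is at most $0.06$.

If none occurs, Lemma 3(c) and induction on the calls show that both actual runs coincide with the auxiliary run. They then return the same $\hat v$, and a returned point satisfies $f(\hat x)>p/3$. This happens with total probability at least $0.9$.

By (A.9), averaging over the leaves gives
$$\mathbb E|\hat v-\mathrm{Opt}|+\mathbb E^+|\hat v-\mathrm{Opt}^+|\ge0.15p,\qquad\mathbb E[f(\hat x)-\mathrm{Opt}]\ge0.15p,$$
where $\mathbb E^+$ refers to the second problem. Each inequality therefore holds for some fixed choice of the leaves. Since $p\ge c\min\{1,K/N\}$, part (iii) follows. □
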